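# A structural nested rate model for delayed effects on recurrent events when death depends on an unobserved time-varying frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

A delayed effect of exposure on recurrent events is hard to distinguish from the earlier death of frail individuals. Structural nested rate models compare survivors under different exposure histories and so mix the two. Joint frailty models separate them by holding frailty fixed over time or by specifying its law. We show that neither restriction is needed. We let the events be conditionally Poisson given an unobserved, bounded intensity process with unspecified dynamics, which may respond to past exposure and confound later exposure. The death hazard is a polynomial of degree $q$ in this intensity, with unknown coefficients. Weights built from the observed events then identify short-term effects, delayed effects and mortality displacement. For $q=1$ our estimators are asymptotically linear with no smoothness condition on the intensity. For intensities of smoothness $s\in(0,1]$, we prove that the minimax rate for the effects is $n^{-r+o(1)}$, where $r=\min\{qs/(2qs+q-1),\,1/q\}$. If the hazard is not a polynomial, no polynomial rate is possible even over paths with a bounded number of jumps. With $d$ hidden health states, boundedly many transitions and one event type, the hazard may be any function of the state, and the minimax rate is $n^{-1/d+o(1)}$.

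## 1 Introduction

Air pollution may kill people who are already frail, and it may damage the health of those who survive. The first action lowers later rates of hospitalization and death, and the second raises them. The removal of the frail, known as mortality displacement or harvesting, has long complicated the reading of lagged associations (Zeger et al., 1999; Roberts and Switzer, 2004), because a mortality series shows only the net result (Rabl et al., 2011). Estimates of the long-run burden have therefore relied on parametric models of how health evolves (Deryugina and Reif, 2023).

Mork et al. (2025), building on Robins (1994) and Seaman et al. (2020), introduced a structural nested rate model for the short-term and delayed effects of a time-varying exposure on recurrent events in the presence of death. Their parameters contrast the event rates of two different groups of counterfactual survivors. When exposure preferentially kills the frail, these contrasts can be negative at every lag although nobody's event rate has changed (Remark 3.1). They also assume that all confounders are measured, and they leave the relaxation of this assumption open. Later work on recurrent events has used separable effects (Huang et al., 2026) and instruments (Kundu et al., 2026).

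Joint frailty models address selection by death directly (Liu et al., 2004; Ye et al., 2007). The closest to our approach is that of Huang and Wang (2004), who leave the frailty distribution unspecified and use each individual's event count to estimate the frailty. Their frailty is constant in time, so exposure cannot change it. Models of dynamic frailty typically specify its law, for example as a diffusion or through a Lévy process (Woodbury and Manton, 1977; Gjessing et al., 2003). Proximal methods allow general hidden processes, but they assume completeness conditions and the existence of bridge functions (Ying et al., 2023; Ying, 2024).

In this work, we use the recurrent events as measurements of an unspecified frailty process, and we determine how accurately the resulting bias can be removed.

We make three contributions. First, we identify delayed effects and mortality displacement when the frailty process simultaneously drives death, responds to exposure and confounds exposure. No external instrument, Markov assumption or completeness condition is used. Second, we construct estimators, which are root-$n$ consistent when the death hazard is affine in the event intensities. Third, we prove that their rate exponent is optimal for every polynomial degree and every smoothness $s\le1$. To our knowledge, minimax rates under an unspecified time-varying frailty have not been obtained before for these effects.

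Several of our tools are classical. The affine weight uses the generating functional behind the Poisson estimator (Beskos et al., 2006). The general weight combines factorial moment estimators (Wu and Yang, 2016) with multiresolution truncation (Kerkyacharian and Picard, 1996; Robins et al., 2008). The lower bounds use moment matching (Lepski et al., 1999).

Sections 2 and 3 give the assumptions and the structural model. Section 4 presents the estimators and their asymptotic properties, and Section 5 gives the lower bounds. Section 6 applies the results to hidden health states and mortality displacement. The theorems are proved in the Supplementary Materials.

## 2 Notation and Assumptions

We follow $n$ independent and identically distributed individuals over the periods $[k,k+1)$, $k=0,\dots,K$, and set $\tau=K+1$. Period $k$ has covariates $L_k$ and exposure $A_k$, and overbars denote histories. The counting process $N=(N_1,\dots,N_p)$ records $p\ge1$ types of event, of which the first is the outcome. Its unobserved intensity $Z(t)\in[0,C_0]^p$ is the *frailty process*.

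These variables are defined on all of $[0,\tau]$, as the course the individual would follow if death were prevented. With $D$ the time of death, we observe $X=D\wedge\tau$ and the exposures, covariates and events up to $X$. Let $Y(t)=\mathbb I(X\ge t)$ and $\mathcal G=\sigma(\bar A_K,\bar L_K,Z)$. The constants $c_0,C_0>0$ and the integer $q\ge1$ are fixed. We write $P_n$ for the sample mean and $P_0$ or $\mathbb E$ for expectation.

An *additive functional on $[0,t]$* is a variable
$$F=\int_0^t g\{u,Z(u)\}\,du,$$
where $g(u,\cdot)$ is a polynomial of total degree at most $q$. Its coefficients are known bounded functions of $u$ and of the exposures and covariates recorded by time $t$. Any bounded function of those exposures and covariates is a special case.

**Assumption 1** (Frailty model).

a. Given $\mathcal G$, the variables $N_1,\dots,N_p,D$ are independent, $N_j$ is a Poisson process with intensity $Z_j$, and $D$ has hazard $\lambda(t)$.

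b. The hazard is $\lambda(t)=\tilde\theta'B(t)$ for an unknown $\tilde\theta\in\Theta=\{\theta:|\theta|\le C_0\}$. Each entry of the finite vector $B(t)$ is a polynomial in $Z(t)$ of degree at most $q$, whose coefficients are known bounded functions of $(t,\bar A_{\lfloor t\rfloor},\bar L_{\lfloor t\rfloor})$.

c. With $G(t)=\int_0^tB(u)\,du$, we have $\mathbb E\{G(X)G(X)'\}\succeq c_0I$.

Part a is the conditional independence of a shared frailty model. The events reveal health, but they do not alter health, exposure or the risk of death. Part b permits interactions between exposure and frailty, which are a source of harvesting. Part c excludes collinear regressors.

Let $R_k=\int_k^{k+1}Z_1(t)\,dt$, the individual's expected number of outcome events in period $k$. Let $R_{k(\bar A_j,0)}\in[0,C_0]$ be its counterfactual value when the exposures after period $j$ are set to zero. The history $H_k$ is either $(\bar A_{k-1},\bar L_k)$ for every $k$, or $(\bar A_{k-1},\bar L_k,\{Z(t):t<k\})$ for every $k$.

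**Assumption 2** (Causal assumptions).

a. *Consistency:* $R_{k(\bar A_k,0)}=R_k$.

b. *Latent ignorability:* $R_{k(\bar A_{j-1},0)}\perp\!\!\!\perp A_j\mid H_j$ for $j\le k$.

c. *Exposure model:* $|A_k|\le C_0$ and $\mathbb E(A_k\mid H_k)=\tilde\gamma'V_k$, where $V_k$ is an $H_k$-measurable vector of additive functionals on $[0,k+1]$.

d. *Positivity:* with $\Delta_k=A_k-\tilde\gamma'V_k$, we have $\mathbb E\Delta_k^2\ge c_0$ and $\sum_k\mathbb E(V_kV_k')\succeq c_0I$.

The second choice of $H_k$ allows unmeasured time-varying confounding. For example, $V_k$ may contain $\int_{k-1}^kZ(t)\,dt$, so that people in poor health avoid exposure.

The last assumption is needed only when $q\ge2$.

**Assumption 3** (Smoothness). For some $s\in(0,1]$, almost surely, for all $k$ and all $u\in(0,1)$,
$$\int_k^{k+1-u}|Z(t+u)-Z(t)|^q\,dt\le C_0u^{qs}.$$

This holds for paths in a Hölder ball of order $s$. It holds with $s=1/q$ for paths of uniformly bounded variation.

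## 3 Structural nested rate model

Fix $M\le K$. For $0\le m\le M$ and $m\le k\le K$, we assume
$$\mathbb E\left[R_{k(\bar A_{k-m},0)}-R_{k(\bar A_{k-m-1},0)}\mid H_{k-m},A_{k-m}\right]=A_{k-m}\tilde\beta_m,\tag{1}$$
with $|\tilde\beta_m|\le C_0$. Here $\tilde\beta_0$ is the short-term effect, and $\tilde\beta_m$ is the effect delayed by $m$ periods. Both terms in (1) refer to the same individuals. The parameters are controlled direct effects in the sense of Young et al. (2020), and they vanish when exposure does not affect $Z$, however it affects death.

The usual argument for structural nested mean models gives
$$\mathbb E\Big[\Delta_{k-m}\Big(R_k-\sum_{j=0}^mA_{k-j}\tilde\beta_j\Big)\Big]=0.\tag{2}$$
Indeed, telescoping (1) shows that the second factor has the same conditional mean as $R_{k(\bar A_{k-m-1},0)}$ given $(H_{k-m},A_{k-m})$. By Assumption 2b, that mean does not depend on $A_{k-m}$.

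Equation (2) averages over the dead as well as the living. For any bounded $\mathcal G$-measurable $\Xi$,
$$\mathbb E(\Xi)=\mathbb E\{Y(t)\,\Xi\,e^{\tilde\theta'G(t)}\}.\tag{3}$$
The difficulty is that the weight in (3) depends on the whole unobserved path. Each individual has only a few events, so the path cannot be estimated consistently.

**Remark 3.1.** Let binary exposures be randomized, let $Z$ be a nondegenerate scalar that is constant in time and unaffected by exposure, and let $\lambda(t)=A_{\lfloor t\rfloor}Z$. Then every $\tilde\beta_m$ is zero. Among survivors with cumulative exposure $x$, however, the event rate is $\mathbb E(Ze^{-xZ})/\mathbb E(e^{-xZ})$, which strictly decreases in $x$. Contrasts between survivors therefore make exposure appear protective at every lag.

## 4 Estimation

For each additive functional $F$ we construct an observable weight $W(F)$ whose conditional mean given $\mathcal G$ is equal or close to $e^F$.

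### 4.1 Weights for an affine hazard

Let $q=1$ and $F=\int_0^t\{g_0(u)+\sum_jg_j(u)Z_j(u)\}\,du$. Define
$$W(F)=\exp\Big\{\int_0^tg_0(u)\,du\Big\}\prod_{j=1}^p\ \prod_{T\le t:\ dN_j(T)=1}\{1+g_j(T)\}.\tag{4}$$
The Poisson generating functional gives $\mathbb E\{W(F)\mid\mathcal G\}=e^F$ for every path. When $F$ is the cumulative hazard and the $g_j$ are positive, each event increases a survivor's weight. Survivors with many events thus stand in for the frail individuals who died.

### 4.2 Weights for a polynomial hazard

Fix an integer $J$ and the grid $t_i=i/J$, and let $t>0$ be a grid point. For $q\ge2$, divide $[0,t]$ into cells of length $2^{-\ell}/J$, and let $Q_\ell$ average a function over these cells. Put
$$\zeta_\ell=(Q_\ell-Q_{\ell-1})(1,Z),\qquad Q_{-1}=0.$$
Write $g(u,z)=g_u[(1,z),\dots,(1,z)]$, where $g_u$ is a symmetric $q$-linear form. For $\boldsymbol\ell=(\ell_1,\dots,\ell_q)\in\{0,1,\dots\}^q$, define
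$$F_{\boldsymbol\ell}=\int_0^tg_u[\zeta_{\ell_1}(u),\dots,\zeta_{\ell_q}(u)]\,du.$$

For a list $\omega=(\boldsymbol\ell^1,\dots,\boldsymbol\ell^j)$ of length $j=j(\omega)\ge0$, let $|\omega|$ be the sum of its $qj$ indices, and set
$$F_\omega=\frac1{j!}\prod_{i=1}^jF_{\boldsymbol\ell^i},\qquad x_\omega=\frac{2^{-s|\omega|}}{j!}.$$
We will see that $e^F=\sum_\omega F_\omega$, and that $x_\omega$ controls the size of $F_\omega$.

Each $F_\omega$ is a polynomial in the expected event counts, by type, in the cells of its finest level. Let $\widehat F_\omega$ be obtained by replacing every power $\Lambda^a$ of such an expected count by the falling factorial $y(y-1)\cdots(y-a+1)$ of the observed count $y$. Then $\mathbb E(\widehat F_\omega\mid\mathcal G)=F_\omega$. Our weight is the finite sum
$$W(F)=\sum_{\omega:\ x_\omega\ge n^{-r}}\widehat F_\omega,\qquad r=\min\Big\{\frac{qs}{2qs+q-1},\ \frac1q\Big\}.\tag{5}$$
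It retains low powers of $F$ at fine time resolution and high powers only at coarse resolution.

### 4.3 Estimating equations

For additive functionals $F,F_1,F_2$ on $[0,t]$, write $\mathcal W_t\{e^F\}=Y(t)W(F)$ and
$$\mathcal W_t\{F_1F_2e^F\}=Y(t)\,\frac{\partial^2}{\partial v_1\partial v_2}W(F+v_1F_1+v_2F_2)\Big|_{v_1=v_2=0}.$$
Define $\mathcal W_t\{F_1e^F\}$ in the same way with one derivative. These quantities are observable, and they are linear in $F_1$ and in $F_2$.

First, let $\hat\theta$ minimize over $\Theta$ the norm of
$$\hat\Phi(\theta)=\sum_{i=1}^{J\tau-1}P_n\Big[\mathcal W_{t_{i+1}}\big\{G(t_i)e^{\theta'\{G(t_{i+1})-G(t_i)\}}\big\}-\mathcal W_{t_i}\{G(t_i)\}\Big].\tag{6}$$
This asks the weighted survivors at $t_{i+1}$ to reproduce the past frailty of those alive at $t_i$.

Next, motivated by (3), put
$$\hat{\mathbb E}_k(F_1F_2)=P_n\mathcal W_{k+1}\{F_1F_2e^{\hat\theta'G(k+1)}\}.$$
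Solve $\sum_k\hat{\mathbb E}_k\{V_k(A_k-\hat\gamma'V_k)\}=0$ for $\hat\gamma$. Finally, solve successively for $m=0,\dots,M$
$$\sum_{k=m}^K\hat{\mathbb E}_k\Big\{(A_{k-m}-\hat\gamma'V_{k-m})\Big(R_k-\sum_{j=0}^mA_{k-j}\hat\beta_j\Big)\Big\}=0.\tag{7}$$
We truncate the resulting effects to $[-C_0,C_0]$, and set them to zero if a linear system is singular.

### 4.4 Asymptotic results

Throughout, $J$ is a sufficiently large integer. It depends on the constants of the model but not on $n$.

**Theorem 4.1** (Affine hazard). *Let $q=1$. Uniformly over laws satisfying Assumptions 1 and 2 and model (1),*
$$\mathbb E|\hat\theta-\tilde\theta|+\mathbb E|\hat\beta-\tilde\beta|\le Cn^{-1/2}.$$
*Let $\psi(\vartheta)$ stack the three estimating functions for $\vartheta=(\theta,\gamma,\beta)$, and let $\Sigma$ be the derivative of $P_0\psi(\vartheta)$ at the true value $\tilde\vartheta$. If $|\tilde\theta|<C_0$ and every $|\tilde\beta_m|<C_0$, then $\Sigma$ is invertible, $\psi(\tilde\vartheta)$ is square integrable, and*
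$$\hat\vartheta-\tilde\vartheta=-(P_n-P_0)\Sigma^{-1}\psi(\tilde\vartheta)+o_p(n^{-1/2}).$$

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3 and model (1), with given constants and given specifications of $B$ and $V_k$.

**Theorem 4.2** (Polynomial hazard). *Let $q\ge2$, and let $r$ be as in (5). For every $\eta>0$,*
$$\sup_{\mathcal P}\big\{\mathbb E|\hat\theta-\tilde\theta|+\mathbb E|\hat\beta-\tilde\beta|\big\}\le C_\eta\,n^{-r+\eta}.$$

In particular, the observed law identifies the death hazard coefficients and all the effects.

## 5 Minimax lower bounds

The exponent $r$ cannot be improved, even when exposure is randomized and the death hazard is a known function of the frailty.

Let $\mathbb S\subset(0,\infty)^p$ be a compact set on which the first coordinate is not constant, and let $f:\mathbb S\to(0,\infty)$ be continuous. Define $\deg f$ as the least degree of a polynomial that agrees with $f$ on $\mathbb S$, with $\deg f=\infty$ if there is none.

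Let $\mathcal Q_f$ consist of the laws with no covariates, randomized Bernoulli$(1/2)$ exposures and $\mathbb S$-valued frailty that satisfy Assumption 1a with $\lambda(t)=f\{Z(t)\}$, Assumption 2 with $V_k=1$, and model (1). Fix any lag $m\le M$. For a class $\mathcal Q$, write
$$\mathcal R_n(\mathcal Q)=\inf_{\check\beta}\sup_{\mathcal Q}\mathbb E|\check\beta-\tilde\beta_m|,$$
where the infimum is over all estimators.

**Theorem 5.1** (Optimal rates). *Let $C_0$ be sufficiently large and $c_0$ sufficiently small.*

*(a) Suppose that $\deg f=q$, and that either $\mathbb S$ is convex or $s\le1/q$. Define $\mathcal P$ with $V_k=1$ and with $B$ a basis of the polynomials of degree at most $q$ on $\mathbb S$. Then*
$$\mathcal R_n(\mathcal P\cap\mathcal Q_f)=n^{-r+o(1)}\quad\text{and}\quad\mathcal R_n(\mathcal P)=n^{-r+o(1)}.$$

*(b) If $\deg f=\infty$, the minimax risk is $n^{-o(1)}$ over the laws in $\mathcal Q_f$ whose paths are piecewise constant with at most five jumps per period.*

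*(c) If $\deg f\ge2$, then $\inf_n\mathcal R_n(\mathcal Q_f)>0$.*

The two terms in $r$ describe different obstacles. The first comes from brief episodes of poor health, which change the risk of death but produce few events. The second comes from exponentiating the cumulative hazard, and it persists for Lipschitz paths. Part (c) and Theorem 4.1 give a dichotomy when no smoothness is assumed: an affine hazard permits root-$n$ estimation, and any other hazard permits no uniformly consistent estimator.

## 6 Hidden health states and mortality displacement

### 6.1 Finitely many health states

Harvesting is often described by movement between a healthy pool and a frail pool (Zeger et al., 1999). On a finite state space every function is a polynomial, so Assumption 1b does not restrict how the hazard depends on the state.

**Corollary 6.1.** *Let $\mathbb S$ be as in Section 5, with $d$ points. Let $q$ be the least integer such that every function on $\mathbb S$ has degree at most $q$, and let $B$ be a basis for these functions. Consider all laws satisfying Assumptions 1 and 2 with $V_k=1$ and model (1), whose paths take values in $\mathbb S$ and have at most $C_0$ jumps. For $C_0$ large and $c_0$ small, the minimax risk for each $\tilde\beta_m$ is $n^{-1/(q+1)+o(1)}$.*

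*Proof.* Assumption 3 holds with $s=1/q$ and a larger constant, so Theorems 4.1 and 4.2 give the upper bound. For the lower bound, take a positive $f$ of degree $q$. The laws constructed in Section S3.2 with $s=1/q$ have at most five jumps per period. ∎

The upper bound also covers general $V_k$ and hazards that depend on exposure and covariates. The transitions need not be Markov.

With one event type, $q=d-1$ and the exponent is $1/d$. The basis $1,z,\dots,z^{d-1}$ does not require the states to be known. With $p$ types and states in general position, $q$ is the least integer with $\binom{p+q}{q}\ge d$. For three event types, the exponent is therefore $1/2$ for two to four states, $1/3$ for five to ten, and $1/4$ for eleven to twenty. Keeping diagnoses separate can thus improve the rate of convergence.

### 6.2 Mortality displacement

Fix a period $j$. Let $B^*$ be $B$ with $A_j$ replaced by zero in its coefficients, and let $G^*$ be its integral. The hazard $\lambda^*=\tilde\theta'B^*$ blocks the direct lethal action of $A_j$ and retains its effects through frailty, covariates and later exposure.

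Suppose $0\le\lambda^*\le\lambda$, and generate the corresponding death times $D^*\ge D$ from a common exponential threshold. Then
$$\pi(t)=P(D\le t<D^*)=\mathbb E\big[Y(t)e^{\tilde\theta'\{G(t)-G^*(t)\}}\big]-\mathbb EY(t)$$
is the proportion of the cohort killed by that exposure who would otherwise still be alive at $t$. Harvesting corresponds to a rapid return of $\pi(t)$ to zero.

**Corollary 6.2.** *Under the conditions of Theorem 4.1 or 4.2, at each grid time $t>0$, the estimator*
$$\hat\pi(t)=P_n\mathcal W_t\big\{e^{\hat\theta'\{G(t)-G^*(t)\}}\big\}-P_nY(t)$$
*satisfies the risk bound of that theorem.*

## 7 Discussion

Recurrent events carry enough information to separate delayed harm from the death of the frail, without a model for how frailty evolves. The statistical cost is determined by the degree of the death hazard in the event intensities and by the smoothness of the frailty paths.

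The main substantive restriction is Assumption 1a, since a myocardial infarction can itself worsen health. An outcome of that kind can instead be recorded as a bounded time-varying covariate, with milder events such as outpatient visits serving as $N$. The upper bounds use only that $R_k$ is an additive functional. We also require that all unmeasured common causes act through $Z$, and that the exposure and hazard models are correctly specified.

For $q\ge2$ the upper and lower bounds agree only up to a factor $n^{o(1)}$. The weights depend on $s$ and may be negative, and we have not studied their finite-sample behavior. Adaptation to $s$ and confidence intervals for $q\ge2$ remain open.

# Supplementary Materials

The positive constants $c,C$ may change from line to line. They depend on the fixed quantities of the model, on $J$ and on $\eta$, but not on $n$ or on the law within the class.

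## S1 Properties of the weights

In this section the coefficients of additive functionals may be complex. For $q\ge2$, put
$$\rho=\max\Big\{\frac{q-1}{qs},\ q-2\Big\},\qquad\delta=n^{-r}.$$
Then $r=1/(2+\rho)$ and $n^{-1/2}\delta^{-\rho/2}=\delta$.

**Lemma S1.** *Let $q\ge2$ and $\eta\in(0,1)$. Under Assumptions 1a and 3, uniformly over additive functionals with a given bound on their coefficients,*
$$|\mathbb E\{W(F)\mid\mathcal G\}-e^F|\le C\delta^{1-\eta},\qquad\mathbb E\{|W(F)|^2\mid\mathcal G\}^{1/2}\le C\delta^{-\rho/2-\eta}.$$

*Proof.* We condition on $\mathcal G$ throughout.

*Step 1: size of the terms.* The cells $I$ at level $\ell$ have length $h=2^{-\ell}/J$, and each lies within a period. By Jensen's inequality and Assumption 3,
$$\|Z-Q_\ell Z\|_{L^q}^q\le\frac1h\sum_I\iint_{I\times I}|Z(u)-Z(v)|^q\,du\,dv\le2\tau C_0h^{qs}.$$
Hence $\|\zeta_\ell\|_{L^q}\le C2^{-s\ell}$, and $\sum_\ell\zeta_\ell=(1,Z)$ in $L^q$. Write $|\boldsymbol\ell|=\sum_i\ell_i$. Hölder's inequality gives $|F_{\boldsymbol\ell}|\le C2^{-s|\boldsymbol\ell|}$ and $F=\sum_{\boldsymbol\ell}F_{\boldsymbol\ell}$. Consequently
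$$e^F=\sum_\omega F_\omega,\qquad|F_\omega|\le C^{j(\omega)}x_\omega.\tag{S1}$$

*Step 2: a second moment identity.* Let $P$ be a polynomial in the means $\Lambda$ of finitely many independent Poisson counts, and let $\widehat P$ be its falling factorial estimator. Then
$$\mathbb E|\widehat P|^2=\sum_\alpha\frac{\Lambda^\alpha}{\alpha!}|\partial^\alpha P(\Lambda)|^2.\tag{S2}$$
This is the finite-dimensional Fock space identity (Last and Penrose, 2011). To verify it, expand $P(x)$ about $x=\Lambda$. For one count $y$, the estimators of $(x-\Lambda)^a$ have exponential generating function $(1+v)^ye^{-v\Lambda}$. The product of two such functions, at $v$ and $w$, has mean $e^{\Lambda vw}$. The estimators are therefore orthogonal, with squared norms $a!\Lambda^a$. Independence gives (S2).

For a pair $x$ consisting of a time and an event type, let $\partial_x$ differentiate with respect to the expected count of that type in the finest cell containing that time. Give such pairs the intensity measure of $N$, and let $\|P\|_{(a)}$ be the $L^2$ norm of $(x_1,\dots,x_a)\mapsto\partial_{x_1}\cdots\partial_{x_a}P$. Then (S2) reads
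$$\mathbb E|\widehat P|^2=\sum_{a\ge0}\|P\|_{(a)}^2/a!.$$

*Step 3: one factor.* We claim that, for every $a$,
$$\|F_{\boldsymbol\ell}\|_{(a)}^2\le C2^{(1-1/q)|\boldsymbol\ell|}.\tag{S3}$$
The case $a=0$ follows from Step 1, and the norm is zero for $a>q$.

Each $\zeta_\ell(u)$ is bounded and is affine in the expected counts. If $x$ has time coordinate $v$, then
$$|\partial_x\zeta_\ell(u)|\le C2^\ell\,\mathbb I(|u-v|\le2^{1-\ell}).$$
For $1\le a\le q$, an $a$th derivative of $F_{\boldsymbol\ell}$ is thus a sum of at most $q!$ terms. Each is bounded by
$$C\int_0^t\prod_{i\in E}2^{\ell_i}\,\mathbb I(|u-v_i|\le2^{1-\ell_i})\,du,$$
where $E$ is the set of $a$ differentiated factors. The intensity is bounded, so the squared $L^2$ norm of this expression is at most
$$C\iint\prod_{i\in E}2^{\ell_i}\,\mathbb I(|u-u'|\le2^{2-\ell_i})\,du\,du'\le C\,2^{\sum_{E}\ell_i-\max_{E}\ell_i}.$$
Since $\max_E\ell_i\ge q^{-1}\sum_E\ell_i$, this proves (S3).

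*Step 4: products.* An $a$th derivative of a product of $j\ge1$ factors is a sum over the $j^a$ ways of assigning the derivatives to the factors. The norm of each term is the product of the corresponding norms. Derivatives of $F_\omega$ of order above $qj$ vanish, and
$$\sum_{a\le qj}\frac{j^{2a}}{a!}\le j^{qj}e^j\le C^j(j!)^q.$$
By (S2) and (S3),
$$\mathbb E|\widehat F_\omega|^2\le C^j(j!)^{q-2}\,2^{(1-1/q)|\omega|}\le C^jx_\omega^{-\rho}.\tag{S4}$$
This also holds for the empty list.

*Step 5: summation.* For every constant $C$,
$$\sum_\omega C^{j(\omega)}x_\omega^\eta=\sum_{j\ge0}\frac{\{C(1-2^{-s\eta})^{-q}\}^j}{(j!)^\eta}<\infty.$$
An omitted term has $x_\omega\le\delta^{1-\eta}x_\omega^\eta$, so (S1) gives the bias bound. A retained term has $x_\omega^{-\rho/2}\le\delta^{-\rho/2-\eta}x_\omega^\eta$, so (S4) and Minkowski's inequality give the second bound. ∎

Set $\epsilon_n=n^{-1/2}$ if $q=1$, and $\epsilon_n=n^{-r+\eta}$ otherwise.

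**Lemma S2.** *Suppose Assumption 1a holds, together with Assumption 3 if $q\ge2$. Let $\mathbf F$ be a fixed vector of additive functionals on $[0,t]$, and put*
$$e_n(v)=P_n\{Y(t)W(v'\mathbf F)\}-\mathbb E\{Y(t)e^{v'\mathbf F}\}.$$
*For every fixed radius $a$ and multi-index $\alpha$,*
$$\mathbb E\sup_{\|v\|_\infty\le a}|\partial^\alpha e_n(v)|\le C\epsilon_n.$$

*Proof.* Given $\mathcal G$, the indicator $Y(t)$ is independent of the weight. For $q\ge2$, Lemma S1 therefore gives
$$\mathbb E|e_n(v)|\le C(\delta^{1-\eta}+n^{-1/2}\delta^{-\rho/2-\eta})\le C\epsilon_n$$
for complex $v$ with $\|v\|_\infty\le a+1$. For $q=1$ the weight is unbiased, and
$$\mathbb E\{|W(F)|^2\mid\mathcal G\}=\exp\int_0^t\Big\{2\operatorname{Re}g_0+\sum_j(|1+g_j|^2-1)Z_j\Big\}\,du\le C,$$
so again $\mathbb E|e_n(v)|\le C\epsilon_n$.

The function $e_n$ is entire. By Cauchy's formula, the supremum in the lemma is at most $C$ times the average of $|e_n|$ over the torus on which every $|v_i|=a+1$. Taking expectations completes the proof. ∎

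## S2 Asymptotics of the estimators

We prove Theorems 4.1 and 4.2 and Corollary 6.2 together.

### S2.1 The death hazard

Write $G_i=G(t_{i+1})-G(t_i)$ and
$$\Phi(\theta)=\sum_i\mathbb E\big[G(t_i)\{Y(t_{i+1})e^{\theta'G_i}-Y(t_i)\}\big].$$
Conditioning on $\mathcal G$ shows that $\Phi(\tilde\theta)=0$. Since $B$ is bounded, we have, uniformly on $\Theta$,
$$\dot\Phi(\theta)=\sum_i\mathbb E\{Y(t_{i+1})e^{\theta'G_i}G(t_i)G_i'\}=\mathbb E\int_0^XG(t)B(t)'\,dt+O(1/J).$$
Here we used that $e^{\theta'G_i}-1$ and $G(t)-G(t_i)$ are $O(1/J)$ on each grid interval, and that the last incomplete interval contributes $O(1/J)$. The implied constants do not depend on $J$.

For every vector $v$,
$$v'\Big\{\int_0^XG(t)B(t)'\,dt\Big\}v=\tfrac12\{v'G(X)\}^2.$$
By Assumption 1c, we can therefore fix $J$ so large that
$$v'\dot\Phi(\theta)v\ge c_0|v|^2/4\quad\text{for all }\theta\in\Theta.\tag{S5}$$
Integrating along the segment from $\tilde\theta$ to $\theta$ gives $|\Phi(\theta)|\ge c_0|\theta-\tilde\theta|/4$. Since $|\hat\Phi(\hat\theta)|\le|\hat\Phi(\tilde\theta)|$,
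$$|\hat\theta-\tilde\theta|\le\frac8{c_0}\sup_\Theta|\hat\Phi-\Phi|.$$
By Lemma S2, the right-hand side has expectation at most $C\epsilon_n$.

Corollary 6.2 now follows from Lemma S2, because $\mathbb E[Y(t)e^{\theta'\{G(t)-G^*(t)\}}]$ is Lipschitz in $\theta$ on $\Theta$.

### S2.2 The exposure effects

Let $\Gamma$ collect, for every $k$, the moments $\mathbb E(F_1F_2)$ with $F_1,F_2$ among the entries of $(A_j,V_j,R_j)_{j\le k}$. Let $\hat\Gamma$ collect the corresponding $\hat{\mathbb E}_k(F_1F_2)$. The function
$$\theta\mapsto\mathbb E\{Y(k+1)F_1F_2e^{\theta'G(k+1)}\}$$
is Lipschitz on $\Theta$, and by (3) it equals $\mathbb E(F_1F_2)$ at $\tilde\theta$. Lemma S2 and Section S2.1 therefore give $\mathbb E|\hat\Gamma-\Gamma|\le C\epsilon_n$.

Solving the exposure equation and (7) defines a rational map $\Psi$ such that, before truncation, $\hat\beta=\Psi(\hat\Gamma)$. By Assumption 2c and (2), $\tilde\beta=\Psi(\Gamma)$. At $\Gamma$, the only quantities inverted are
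$$\sum_k\mathbb E(V_kV_k')\succeq c_0I,\qquad\sum_{k=m}^K\mathbb E(\Delta_{k-m}A_{k-m})=\sum_{k=m}^K\mathbb E\Delta_{k-m}^2\ge c_0.$$
Since $\Gamma$ is bounded, $\Psi$ is $C$-Lipschitz on a ball of radius $c$ about $\Gamma$, uniformly over the class. Outside that ball, truncation gives $|\hat\beta-\tilde\beta|\le C|\hat\Gamma-\Gamma|$ as well. This proves both risk bounds.

### S2.3 Asymptotic linearity for $q=1$

The weights are exactly unbiased, so $P_0\psi(\tilde\vartheta)=0$. The second moment bound in the proof of Lemma S2 and Cauchy's formula show that $\psi$ is square integrable. The matrix $\Sigma$ is block triangular. Its diagonal blocks are invertible by (S5) and Assumption 2d.

By Lemma S2, the derivative of $P_n\psi$ converges uniformly on bounded sets to that of $P_0\psi$. With probability tending to one, $\hat\theta$ is therefore an interior minimizer of $|\hat\Phi|^2$ at which the derivative of $\hat\Phi$ is invertible. This forces $\hat\Phi(\hat\theta)=0$.

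The argument of Section S2.2 also gives $\hat\gamma-\tilde\gamma=O_p(n^{-1/2})$, and truncation is inactive with probability tending to one. Thus $P_n\psi(\hat\vartheta)=0$ with probability tending to one, and $\hat\vartheta-\tilde\vartheta=O_p(n^{-1/2})$. A Taylor expansion about $\tilde\vartheta$ gives the stated representation. ∎

## S3 Proof of the lower bounds

The upper bounds in Theorem 5.1(a) follow from Theorems 4.1 and 4.2. For the lower bounds we use one of two shapes on $[0,1]$:

- the *step* $\varphi(u)=1$;
- the *tent* $\varphi(u)=1-|2u-1|$, when $\mathbb S$ is convex and $\deg f=q$.

Fix $z_0\in\mathbb S$, in the relative interior in the tent case. Fix $z_1\in\mathbb S$ with a different first coordinate. An *excursion to $\xi$ of height $a\le1$* on an interval is the path $z_0+a\varphi(u)(\xi-z_0)$, where $u$ is the relative position in the interval. Steps always have $a=1$, so all paths stay in $\mathbb S$.

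### S3.1 Reduction to two laws for the frailty

Let $\Pi_+$ and $\Pi_-$ be laws of $\mathbb S$-valued paths on an interval of length $1/3$. Put
$$F(z)=\int f\{z(u)\}\,du,\qquad m_\pm=\int e^F\,d\Pi_\pm\in[1,C].$$
Let $p_\pm$ be the densities of the corresponding mixed Poisson processes, and let $\mathsf H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$.

We construct two laws $P^{(\iota)}$, $\iota=0,1$. For each period $k$, draw the following independently:

- $A_k\sim\text{Bernoulli}(1/2)$ and $U_k\sim\text{Uniform}(0,1)$;
- $\xi_k$, uniform on a fixed finite subset of $\mathbb S$ that determines the polynomials of degree at most $q$ on $\mathbb S$;
- a sign $\sigma_k$ and a path $z^k$, with $P(\sigma_k=\pm1,\ z^k\in dz)=e^{F(z)}\Pi_\pm(dz)/(m_++m_-)$.

On the first third of period $k$, the frailty makes an excursion of height one to $\xi_k$. On the middle third it equals $z^k$. On the last third it makes an excursion of height one to $z_1$ if $k\ge m$ and
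$$U_k\le\tfrac12+\tfrac14\iota A_{k-m}\sigma_{k-m},\tag{S6}$$
and otherwise it equals $z_0$. Counterfactuals are defined by changing the exposure in (S6). Events and death follow Assumption 1a with hazard $f\{Z(t)\}$.

Both laws belong to $\mathcal Q_f$, for either choice of $H_k$. Indeed, $(U_k,\sigma_{k-m})$ is independent of $(H_{k-m},A_{k-m})$, so (1) holds with
$$\tilde\beta_m=\iota\,\frac{(z_1-z_0)_1\int\varphi}{12}\cdot\frac{m_+-m_-}{m_++m_-}\tag{S7}$$
and with all other effects zero.

In part (a) they also satisfy Assumption 1c, with a constant that does not depend on $\Pi_\pm$. To see this, note that $\mathbb E\{G(D)G(D)'\,\mathbb I(D<1/3)\}$ depends only on the first third of period zero. Suppose its quadratic form vanishes at $v$. Since $f>0$, we then have $v'G(t)=0$ for all $t<1/3$ and every value of $\xi_0$. Differentiating at $t=1/6$ shows that the polynomial $v'B$ vanishes on the determining set. Hence $v=0$.

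**Lemma S3.** *There is $c>0$ such that, if $\mathsf H^2\le c/n$, every estimator has mean absolute error at least $c|m_+-m_-|$ under one of these two laws.*

*Proof.* Represent death as the first point of a Poisson process with intensity $f\{Z(t)\}$. For each $j$, reveal $A_j$, $\xi_j$, and all event and death points in the middle third of period $j$. If that third contains no death point and $j+m\le K$, reveal also whether (S6) holds for $k=j+m$.

The observed data can be simulated from these records without knowing $\iota$. This is because an individual who reaches the last third of period $j+m$ has survived the middle third of period $j$.

The records are independent across $j$, and only the conditional law of their last component depends on $\iota$. The joint density of $\sigma_j=\pm1$, no death point, and the events in the middle third is $p_\pm/(m_++m_-)$. Given the rest of the record, the revealed indicator is therefore Bernoulli with mean
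$$\frac12+\frac{\iota A_j}4\cdot\frac{p_+-p_-}{p_++p_-}.$$
The Kullback–Leibler divergence of Bernoulli$(1/2+x)$ from Bernoulli$(1/2)$ is at most $4x^2$. The divergence between the two observed samples is thus at most
$$Cn\int\frac{(p_+-p_-)^2}{p_++p_-}\le2Cn\mathsf H^2.$$
For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The two risks then sum to at least half the difference between the parameters, and (S7) finishes the proof. ∎

We will bound $\mathsf H^2$ as follows. Let $\nu$ be a signed measure on paths, with total mass zero and total variation at most one. Complete its positive and negative parts to probability laws by adding mass at the constant path $z_0$. We call these the *two completions* of $\nu$. Their difference is $\nu$.

Relative to the Poisson process with intensity $z_0$, both resulting mixed Poisson densities are at least $1/2$. Under that reference process, the product of the likelihood ratios of two paths $z,z'$ has mean $e^{\langle z,z'\rangle}$, where
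$$\langle z,z'\rangle=\sum_{j=1}^p\int\frac{\{z(u)-z_0\}_j\,\{z'(u)-z_0\}_j}{(z_0)_j}\,du.$$
The squared Hellinger distance between the two mixtures is therefore at most
$$\iint e^{\langle z,z'\rangle}\,\nu(dz)\,\nu(dz').\tag{S8}$$

### S3.2 Brief excursions

Suppose $\deg f\ge q$. Then $f$ lies outside the finite-dimensional space of polynomials of degree below $q$ on $\mathbb S$. By linear algebra, there is a finitely supported signed measure $\nu$ on $\mathbb S$, of total variation one, that annihilates those polynomials and has $\int f\,d\nu>0$. Let $\nu_\pm$ be its two completions by mass at $z_0$.

Divide the middle third into $n_1$ blocks, each made of $n_2$ cells of length $\varepsilon=1/(3n_1n_2)$. Under $\Pi_\pm$, choose independently in each block one cell uniformly at random. On that cell make an excursion of height $a$ to a point drawn from $\nu_\pm$. Elsewhere the path equals $z_0$. Put $y=a^q/n_2$.

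*Distance.* Within a block, $\langle z,z'\rangle=0$ when the chosen cells differ. When they agree, it equals $a^2\varepsilon$ times a fixed bilinear form in $(\xi-z_0,\xi'-z_0)$. The powers of this form below $q$ integrate to zero against $\nu\otimes\nu$. So (S8) for one block is at most $C(a^2\varepsilon)^q/n_2$. Squared Hellinger distance is subadditive over independent blocks, which gives
$$\mathsf H^2\le Cn_1(a^2\varepsilon)^q/n_2\le Cy^2\varepsilon^{q-1}.\tag{S9}$$

*Separation.* Let
$$w(\xi)=\int_0^1\big[f\{z_0+a\varphi(u)(\xi-z_0)\}-f(z_0)\big]\,du.$$
Then $m_\pm=e^{f(z_0)/3}(\int e^{\varepsilon w}\,d\nu_\pm)^{n_1}$. Moreover,
$$\int w\,d\nu=a^q\int_0^1\varphi^q\,du\int f\,d\nu,\qquad\Big|\int w^i\,d\nu\Big|\le C^ia^q\quad(i\ge2).$$
For steps these statements are immediate. For tents, $w$ is a fixed polynomial of degree $q$ in $a(\xi-z_0)$. In each of its powers, the monomials of degree below $q$ integrate to zero, and the others carry a factor at most $a^q$.

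For small $\varepsilon$ it follows that $\int e^{\varepsilon w}\,d\nu\ge c\varepsilon a^q$. Also $\int e^{\varepsilon w}\,d\nu_\pm\ge e^{-C\varepsilon}$ and $n_1\varepsilon\le1$. The mean value theorem now gives
$$m_+-m_-\ge cn_1\varepsilon a^q\ge cy.\tag{S10}$$

*Choice of scale.* Let $h$ be small.

If $s\le1/q$, use steps with $n_1=\lceil h^{qs-1}\rceil$ and $n_2=\lceil h^{-qs}\rceil$. Within a period,
$$\int|Z(t+u)-Z(t)|^q\,dt\le C\{u+n_1\min(u,\varepsilon)\}\le Cu^{qs}.$$

If $\mathbb S$ is convex and $\deg f=q$, use tents with $n_1=\lceil1/h\rceil$, $n_2=1$ and $a=h^s$. The paths are continuous, and
$$|Z(t+u)-Z(t)|\le C\{u+a\min(1,u/\varepsilon)\}\le Cu^s.$$

In both cases Assumption 3 holds, $\varepsilon\asymp h$ and $y\asymp h^{qs}$. Take $h$ to be a small multiple of $n^{-1/(2qs+q-1)}$. Then (S9), (S10) and Lemma S3 give the lower bound
$$c\,n^{-qs/(2qs+q-1)}.\tag{S11}$$

For part (b), use steps with $s=1/q$. Then $n_1=1$, so there are at most five jumps per period. The bound $c_qn^{-1/(q+1)}$ holds for every $q$, which proves the claim.

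For part (c), use steps with $q=2$ and $n_2=1$, and let $n_1\to\infty$ for each fixed $n$. By (S9), $\mathsf H^2\to0$. By (S10), $m_+-m_-$ stays above a constant that does not depend on $n$. Lemma S3 proves the claim.

### S3.3 Slowly varying frailty

If $s\le1/q$, the exponent in (S11) is $r$ and part (a) is proved. It remains to obtain the lower bound $n^{-1/q-o(1)}$ when $\mathbb S$ is convex and $\deg f=q$.

The polynomial $f$ has degree exactly $q$ on the affine hull of $\mathbb S$. We can therefore choose $v$ with $z_0\pm v\in\mathbb S$ such that $x\mapsto f(z_0+xv)$ has degree $q$. On the whole middle third, use one tent of height one to $z_0+xv$, with $x\in[-1,1]$. These paths are uniformly Lipschitz, so Assumption 3 holds. Along this family, $F$ is a polynomial $F(x)$ of degree exactly $q$.

Write
$$F(\cos\phi)=\sum_{|j|\le q}f_je^{\mathrm ij\phi},\qquad e^{F(\cos\phi)}=\sum_{l\in\mathbb Z}b_le^{\mathrm il\phi}.$$
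The coefficients are real, $f_q\ne0$ and $b_0>0$. Differentiating in $\phi$ gives
$$lb_l=\sum_{|j|\le q}jf_jb_{l-j}.$$
Solve this for $b_{l-q}$, and set $\alpha_l=|b_l|(l!)^{1/q}$ for $l\ge0$. For $l\ge q$,
$$l\,\{(l-q)!/l!\}^{1/q}\le l/(l-q+1)\le q.$$
It follows that
$$\alpha_i\le C\max_{i<l\le i+2q}\alpha_l\qquad(i\ge0).$$
Iterating from $\alpha_0>0$ shows that, for every $l_0\ge1$, some $l\in[l_0,l_0+2q]$ satisfies
$$|b_l|\ge C^{-l}(l!)^{-1/q}.\tag{S12}$$

For this $l$, let $\nu$ be the image under $x=\cos\phi$ of the signed measure $(2\pi)^{-1}\cos(l\phi)\,d\phi$ on $[0,2\pi]$. It has total variation at most one, annihilates polynomials of degree below $l$, and satisfies $\int e^F\,d\nu=b_l$. Let $\Pi_\pm$ be its two completions, so that $|m_+-m_-|=|b_l|$. Here $\langle z,z'\rangle$ is a fixed multiple of $xx'$, so (S8) gives
$$\mathsf H^2\le\sum_{i\ge l}\frac{C^i}{i!}\le\frac{C_1^l}{l!}$$
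for a constant $C_1$.

Choose the least $l_0$ such that $C_1^l/l!\le c/n$ for all $l\ge l_0$, with $c$ as in Lemma S3. By Stirling's formula, the index in (S12) satisfies $l=o(\log n)$ and $\log l!=\{1+o(1)\}\log n$. Lemma S3 and (S12) then give the lower bound $n^{-1/q-o(1)}$. Together with (S11), this proves part (a). ∎
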